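# The Gap-Dependent Cost of Delayed, Aggregated Anonymous Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic bandits in which each reward arrives after a random delay and the player sees only the total that arrives in each round. Pike-Burke et al. (2018) showed that if the expected delay $d$ is known, an arm with gap $\Delta$ adds about $d$ to the usual regret bound. When rewards are labelled by their arms, it adds only $d\Delta$. We show that the correct term for anonymous feedback is $d\Delta^{3/5}$, up to logarithmic factors that do not involve the horizon. The upper bound holds for any number of arms. The lower bound holds for two Bernoulli arms with a common delay distribution, for every $d$ between $1/\Delta$ and $\exp(\Delta^{-1/11})$. Anonymity can therefore increase the regret by a polynomial factor. A bound on the $\alpha$th moment of the delay gives the exponent $(2\alpha+1)/(2\alpha+3)$. Algorithms that rarely switch arms cannot attain these exponents.

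## 1. Introduction

An advertiser can usually count each day's sales without knowing which earlier advert produced them. Pike-Burke, Agrawal, Szepesvári and Grünewälder (2018) modelled this as a multi-armed bandit with delayed, aggregated anonymous feedback (MABDAAF). Given the expected delay $d$, their algorithm ODAAF has regret

$$
O\Big(\sum_{j:\Delta_j>0}\Big[\frac{\log(T\Delta_j^2)}{\Delta_j}+d\log\frac1{\Delta_j}\Big]\Big).
$$

They also gave bounds for delays with bounded support or known variance, each with a delay term of at least $d$ per arm. For the worst choice of gaps, these results are comparable to those of Joulani et al. (2013) for labelled feedback, which suggests that anonymity is essentially free. They left lower bounds open.

The comparison changes when the gaps are kept in view. With labels, the delay term of arm $j$ is $d\Delta_j$, the cost of playing it for $d$ extra rounds. A term of order $d$ corresponds to $d/\Delta_j$ extra rounds. How much of this difference can be removed? We show that the answer lies strictly between the two.

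| Feedback and assumption | Delay term, up to logarithms | Source |
|---|---|---|
| Labelled, $\mathbb E[\tau]\le d$ | at most $d\Delta$ | Joulani et al. (2013) |
| Anonymous, $\mathbb E[\tau]\le d$ | at most $d$ | Pike-Burke et al. (2018) |
| Anonymous, $\mathbb E[\tau]\le d$ | $d\Delta^{3/5}$, tight | Theorems 3 and 4 |
| The same, with polylogarithmically many switches | at least $d\Delta^{1/2}$ | Theorem 4 |
| Anonymous, $\mathbb E[\tau^2]\le d^2$ | $d\Delta^{5/7}$, tight | Theorems 3 and 4 |

*Table 1. The cost of delay for two arms with gap $\Delta$.*

### 1.1 Our Techniques and Results

The obstacle is that the system starts empty. Even if all arms have mean $\mu$, the expected observation rises over time like $\mu\,\mathbb P(\tau<t)$, and the player does not know this curve.

A distribution with mean $O(d)$ can spread mass $1/N$ over the first $Nd$ lags. The curve can then rise by an unpredictable amount of order $N^{-2}$ in each of $N$ blocks of length $d$. One comparison between two arms takes about one block, so averaging $N$ comparisons leaves an error of $N^{-5/2}$. A gap $\Delta$ thus stays hidden for $\Delta^{-2/5}$ blocks, at a cost of $d\Delta^{3/5}$.

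To turn this into a lower bound, we draw the tail of the delay distribution from a Gaussian process. The advantage of the better arm can then be absorbed into a small, causal shift of that process. A smoothing construction makes this work even when the player switches arms in every round.

For the upper bound, we keep the phases of ODAAF but put its bridge periods to use. During a bridge we play randomly chosen arms from a shortlist and compare consecutive blocks. A few comparisons may be badly distorted by jumps in the curve, so we average them on the unit circle. Errors in the shortlist are reversible, which keeps $\log T$ out of the delay term.

### 1.2 Related Work

Garg and Akash (2019) extended ODAAF to rewards that are spread over several rounds. Wang et al. (2021) removed the need to know the delay, and noted the lack of a lower bound specific to the stochastic anonymous model. Cesa-Bianchi et al. (2018) proved such a bound for adversarial losses. Lancewicki et al. (2021) sharpened the labelled bounds using quantiles of the delay. They and Manegueu et al. (2020) also proved lower bounds that hide a gap through delays depending on the reward or on the arm. Our delays depend on neither. We know of no earlier bound for MABDAAF, upper or lower, that identifies how the delay term depends on the gap.

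Several ingredients are borrowed:

- Phased elimination and doubly exponential restarts follow Auer and Ortner (2010).
- The bridge is due to Pike-Burke et al. (2018), as is the observation that arms with similar means barely corrupt each other's observations (their Proposition 4).
- Randomizing against a shift common to all arms appears in Krishnamurthy et al. (2018); see also Zierahn et al. (2026).
- Bahmani (2021) uses empirical characteristic functions for robust mean estimation.
- Dekel et al. (2014) hide a gap behind a Gaussian process in bandits with switching costs.
- Our Poisson approximation uses the entropy method of Kontoyiannis et al. (2005).

### 1.3 Organization

Section 2 defines the problem and Section 3 gives the algorithm. Section 4 states the regret bounds, and Section 5 concludes. Complete proofs are in the appendices.

## 2. Problem Definition

There are $K\ge2$ arms and a known horizon $T\ge K$. Playing arm $j$ in round $s$ generates a reward $R_{s,j}\in[0,1]$, drawn from a fixed distribution with mean $\mu_j$. It also generates a delay $\tau_s$. The delays have a common unknown distribution $p=(p_l)_{l\ge0}$, and all rewards and delays are independent. If $J_s$ is the arm played in round $s$, the player observes

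$$
X_t=\sum_{s\le t}R_{s,J_s}\,\mathbb I\{s+\tau_s=t\}
$$

at the end of round $t$.

**Regret definition.** Let $\mu^*=\max_j\mu_j$ and $\Delta_j=\mu^*-\mu_j$. The regret is $\mathfrak R_T=\sum_{t=1}^T\Delta_{J_t}$.

**Assumption 1.** The player knows $\alpha\ge1$ and $d\ge1$ such that $\mathbb E[\tau^\alpha]\le d^\alpha$.

The case $\alpha=1$ is the basic assumption of Pike-Burke et al. (2018). Their assumption of known mean and variance gives $\alpha=2$. Throughout, we write

$$
\beta=\alpha+\frac32,\qquad \gamma=1-\frac1\beta=\frac{2\alpha+1}{2\alpha+3}.
$$

The letters $c$ and $C$ denote positive constants that depend only on $\alpha$.

## 3. Our Algorithm

The algorithm keeps an active set $\mathcal A_m$ and a shortlist $\mathcal B\subseteq\mathcal A_m$. Removal from the active set is permanent, while the shortlist is occasionally rebuilt.

**Choice of parameters.** Let $A$ and $B$ be large integers depending only on $\alpha$, with $B$ chosen after $A$. Set

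$$
\epsilon_m=2^{-\alpha m},\qquad \rho_i=2^{-(\alpha+1)i},\qquad \eta_i=2^{-\beta i},
$$

$$
\Lambda_m=m+\lceil\log_2K\rceil,\qquad n_m=\lceil B(d+\epsilon_m^{-2}\log T)\rceil .
$$

> **Algorithm 1.** Start with $\mathcal A_1=\{1,\dots,K\}$. For phases $m=1,2,\dots$:
>
> **Step 1: Bridge.** If $m\in\{1,2,4,8,\dots\}$, reset $\mathcal B\leftarrow\mathcal A_m$ and run $\mathcal B\leftarrow\mathrm{Screen}(\mathcal B,i,m)$ for $i=\lceil m/3\rceil,\dots,m$. Otherwise, replace $\mathcal B$ by $\mathcal B\cap\mathcal A_m$ (or by $\mathcal A_m$ if this is empty) and run $\mathcal B\leftarrow\mathrm{Screen}(\mathcal B,m,m)$.
>
> **Step 2: Play active arms.** Play each $j\in\mathcal A_m$ for one block of $n_m$ consecutive rounds. Let $\bar X_{m,j}$ be the average observation in that block.
>
> **Step 3: Eliminate.** Let $\mathcal A_{m+1}$ consist of the $j\in\mathcal A_m$ with $\bar X_{m,j}\ge\max_{j'\in\mathcal A_m}\bar X_{m,j'}-\epsilon_m/2$.

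> **Screen$(\mathcal B,i,m)$.** Put $k=|\mathcal B|$, $N=Bk\Lambda_m2^i$, $h=\lceil 2Kd/k+\rho_i^{-2}\rceil$ and $w=A\rho_i$.
>
> For $b=-N,\dots,N$, draw $I_b$ uniformly from $\mathcal B$ and play it for a block of $h$ rounds. Let $\bar X_b$ be the average observation in block $b$, and let $D_b=\bar X_b-\bar X_{b-1}$. With $\iota=\sqrt{-1}$, compute for each $j\in\mathcal B$
> $$z_j=\frac kN\sum_{b=1}^N\mathbb I\{I_b=j\}\,e^{\iota D_b/w},\qquad s_j=w\arg z_j .$$
> Return $\{j\in\mathcal B:s_j\ge\max_{j'\in\mathcal B}s_{j'}-\eta_i/4\}$.

Here $\arg$ is the principal argument, with $\arg0=0$. We call $i$ the *level* of the screen.

**Algorithm overview.** The bridge of phase $m$ lasts at least $Bd2^m$ rounds and uses only active arms. This makes Step 2 reliable even if the shortlist is wrong. The shortlist makes the wait cheap: its arms typically have gaps of order $\eta_m$, far below the tolerance $\epsilon_m$ of Step 3.

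## 4. Regret Analysis

### 4.1 Upper Bound

**Estimation of error bounds.** Call a set of arms *$\theta$-accurate* if it contains every arm with $\Delta_j<\theta/8$ and no arm with $\Delta_j>\theta$. Such a set contains all optimal arms. The intersection of a $\theta$-accurate set and a $\theta'$-accurate set is $\min\{\theta,\theta'\}$-accurate.

**Lemma 1.** *There is an event $\mathcal E$ of probability at least $1-1/T$ on which $\mathcal A_m$ is $\epsilon_{m-1}$-accurate for every phase $m$ that starts by round $T$.*

**Lemma 2.** *For the screen of level $i$ in phase $m$, there is an event $\mathcal F_{m,i}$ of probability at least $1-2^{-6\beta\Lambda_m}$ with the following property. On $\mathcal E\cap\mathcal F_{m,i}$, if the screen starts by round $T$ and its input is $\theta$-accurate for some $\theta\le\eta_{i-1}$, then its output is $\min\{\theta,\eta_i\}$-accurate.*

**Regret bounds.** These lemmas lead to the following result, proved in Appendix B.

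**Theorem 3.** *Under Assumption 1, Algorithm 1 satisfies*

$$
\mathbb E[\mathfrak R_T]\le C\sum_{j:\Delta_j>0}\Big(\frac{\log T}{\Delta_j}+d\,\Delta_j^{\gamma}\log\frac K{\Delta_j}\Big).
$$

### 4.2 Lower Bound

The exponent $\gamma$ cannot be increased, even if the player is told both reward distributions and only has to find out which arm has which.

**Theorem 4.** *For each $\alpha\ge1$ there is $\Delta_0>0$ such that the following holds whenever*

$$
0<\Delta\le\Delta_0,\qquad 1/\Delta\le d\le\exp(\Delta^{-1/11}),\qquad T\ge d/\sqrt\Delta .
$$

*For every algorithm, possibly randomized, there is an instance with two Bernoulli arms of means $1/2$ and $1/2+\Delta$, and with $\mathbb E[\tau^\alpha]=d^\alpha$, on which*

$$
\mathbb E[\mathfrak R_T]\ge\frac{c\,d\,\Delta^{\gamma}}{(\log(1/\Delta))^{1/(2\alpha+3)}} .
$$

*If the algorithm never switches arms more than $S\ge1$ times, there is such an instance on which*

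$$
\mathbb E[\mathfrak R_T]\ge\frac{c\,d\,\Delta^{\alpha/(\alpha+1)}}{(S\log(1/\Delta))^{1/(2\alpha+2)}} .
$$

The proof is in Appendix C. Together, the two theorems determine the regret when the delay term dominates.

**Corollary 5.** *In the range of Theorem 4, suppose that $d\Delta^\gamma\ge(\log T)/\Delta$. Then the minimax regret over two-armed instances with gap $\Delta$ that satisfy Assumption 1 lies between*

$$
c\,d\Delta^\gamma(\log(1/\Delta))^{-1/(2\alpha+3)}\qquad\text{and}\qquad C\,d\Delta^\gamma\log(1/\Delta).
$$

For example, take $\alpha=1$, $\Delta=d^{-1/2}$ and $T=d^2$, and ignore logarithms. With labels, the regret is at most $d^{1/2}$ (Joulani et al., 2013). Without labels, the optimal regret is $d^{7/10}$. Every algorithm with polylogarithmically many switches incurs at least $d^{3/4}$, and the guarantee for ODAAF is $d$.

**Remark.** Suppose that $\mathbb E[\tau]\le d$ and that an integer bound $D$ on the delays is also known. The same proof gives a lower bound of $c\min\{D\Delta,\ d\Delta^{3/5}(\log(1/\Delta))^{-1/5}\}$. So a support bound above $d\Delta^{-2/5}$ does not improve the exponent.

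## 5. Conclusion

With known expected delay, the delay term of Pike-Burke et al. (2018) can be multiplied by $\Delta^{3/5}$, and by no higher power of the gap. Attaining this requires polynomially many switches.

Three questions remain. Our bounds differ by a power of $\log(1/\Delta)$. The lower bound uses two arms, so it does not show that the delay terms of different arms must add up. Finally, it does not cover delays larger than $\exp(\Delta^{-1/11})$.

# Appendix

## A. Preliminaries

We use Freedman's (1975) inequality in the following form. Suppose martingale differences are bounded by $b$ in absolute value and their conditional variances sum to at most $v$. Then their sum exceeds $\sqrt{2vx}+2bx/3$ in absolute value with probability at most $2e^{-x}$.

Put $\mu_{J_s}=0$ for $s\le0$, and define $M_t=\sum_{l\ge0}p_l\,\mu_{J_{t-l}}$.

**Lemma 6.** *Let $\omega_t\in[-1,1]$ be deterministic weights, at most $n$ of them nonzero. For any algorithm, with probability at least $1-2e^{-x}$,*

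$$
\Big|\sum_t\omega_t(X_t-M_t)\Big|\le2\sqrt{nx}+2x .
$$

*Proof.* The sum equals $\sum_s\big(R_{s,J_s}\omega_{s+\tau_s}-\mu_{J_s}\sum_lp_l\omega_{s+l}\big)$. These terms are martingale differences for the filtration that reveals each reward and delay when it is generated. They are bounded by 2, and their conditional variances sum to at most $\sum_{s,l}p_l\omega_{s+l}^2\le n$. Apply Freedman's inequality. ∎

## B. Results for the Upper Bound

For the analysis, we let the algorithm continue after round $T$, so that every screen is defined. In Appendix B.1, the constants $C$ do not depend on $A$ or $B$.

### B.1 High Probability Bounds

**Proof of Lemma 1.** Let $\mathcal E$ be the event that the bound of Lemma 6 holds, with $x=4\log T$, for the indicator of every interval in $[1,T]$. A union bound gives $\mathbb P(\mathcal E)\ge1-1/T$.

The set $\mathcal A_1$ is 1-accurate. Suppose that $\mathcal A_m$ is $\epsilon_{m-1}$-accurate and that phase $m$ ends by round $T$. Let $t$ be the $u$th round of the block of arm $j$ in Step 2. The preceding $Bd2^m$ rounds used only arms in $\mathcal A_m$, so

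$$
|M_t-\mu_j|\le\epsilon_{m-1}\mathbb P(\tau\ge u)+\mathbb P(\tau>Bd2^m).
$$

Average over $u$, and use $\mathbb E[\tau]\le d$ and Markov's inequality for $\tau^\alpha$. On $\mathcal E$, for large $B$,

$$
|\bar X_{m,j}-\mu_j|\le\frac{\epsilon_{m-1}d}{n_m}+(B2^m)^{-\alpha}+\frac{C\epsilon_m}{\sqrt B}\le\frac{\epsilon_m}8 .
$$

Step 3 therefore keeps only arms with $\Delta_j\le3\epsilon_m/4$, and removes only arms with $\Delta_j>\epsilon_m/4$. Hence $\mathcal A_{m+1}$ is $\epsilon_m$-accurate. ∎

**Proof of Lemma 2.** Write $\rho,\eta,\Lambda$ for $\rho_i,\eta_i,\Lambda_m$, and let $\bar M_b$ be the average of $M_t$ over block $b$. Since $i\ge m/3$, we have $N\ge\Lambda2^i\ge m\Lambda/2$. We define $\mathcal F_{m,i}$ as the event that (1) and (3) below both hold.

*Bounding the noise.* The block boundaries of this screen are determined by the sizes of the sets used in it and in all earlier screens and runs of Step 2. There are at most $4m$ such sets, hence at most $K^{4m}$ possible timetables. Each timetable has $K^{4m}\le2^{8N}$.

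For each timetable and each assignment of signs to blocks $0,\dots,N$, apply Lemma 6 with $x=CN$. A union bound shows that, with probability at least $1-\frac12 2^{-6\beta\Lambda}$,

$$
\sum_{b=0}^N|\bar X_b-\bar M_b|\le\frac{CN}{\sqrt h}\le CN\rho. \tag{1}
$$

*Bounding the drift.* Here we use $\mathcal E$ and the hypotheses of the lemma. Let $t_0$ be the first round of the screen. Put $f_s=\mu_{J_s}$ for $s<t_0$ and $f_s=\mu^*$ for $s\ge t_0$, and let $M'_t=\sum_lp_lf_{t-l}$. During the screen, $|M_t-M'_t|\le\eta_{i-1}\le C\rho$.

A phase $m'\le m$ has at most $7BK\Lambda2^{m'}$ blocks. By Lemma 1, each uses an arm with gap at most $\epsilon_{m'-1}\le2^{1-m'}$. Each block adds at most twice its gap to the total variation of $f$, and the initial jump adds at most 1. Therefore

$$
W:=\sum_s|f_s-f_{s-1}|\le29BK\Lambda m .
$$

We have $M'_t-M'_{t-1}=\sum_{s\le t_0}(f_s-f_{s-1})p_{t-s}$ for $t\ge t_0$. Block 0 starts at round $t_0+Nh$, and $Nh\ge BK\Lambda2^id$. So the total variation of $M'$ from block 0 onwards is at most

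$$
W\,\mathbb P(\tau>Nh)\le W(BK\Lambda2^i)^{-\alpha}\le29m2^{-\alpha i}\le29N\rho .
$$

This also bounds the sum of the absolute differences between consecutive block averages of $M'$. Combining with (1) gives

$$
\frac1N\sum_{b=1}^N|D_b|\le C\rho. \tag{2}
$$

*Using the randomization.* Let $hY_b$ be the total reward that is both generated and received within block $b$. Given the past and $I_b=j$, the variable $Y_b$ is an average of $h$ independent variables in $[0,1]$, and its law does not depend on $b$. Its mean is $\chi\mu_j$, where

$$
\chi=\frac1h\sum_{u=1}^h\mathbb P(\tau<u)\in[1-d/h,\,1]\subseteq[1/2,\,1].
$$

Let $U_b=D_b-(Y_b-\chi\mu^*)$. This is determined by the actions, rewards and delays generated before block $b$. Conditionally on everything generated before the screen, define

$$
\varphi_j=\mathbb E\big[e^{\iota(Y_b-\chi\mu^*)/w}\mid I_b=j\big],\qquad \zeta=\frac1N\sum_{b=1}^Ne^{\iota U_b/w}.
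$$

The variables $k\,\mathbb I\{I_b=j\}e^{\iota D_b/w}-\varphi_je^{\iota U_b/w}$ are martingale differences. They are bounded by $2k$ and have conditional second moments at most $k$. Apply Freedman's inequality to their real and imaginary parts, and take a union bound over $j$. With probability at least $1-\frac122^{-6\beta\Lambda}$,

$$
|z_j-\zeta\varphi_j|\le C\sqrt{k\Lambda/N}=C(B2^i)^{-1/2}\qquad\text{for all }j\in\mathcal B. \tag{3}
$$

The factor $\zeta$ is the same for all arms.

*Combining the bounds.* If $\tilde Y$ is centred with $|\tilde Y|\le1$, and $|x|\le1/2$, then $\log\mathbb E e^{\iota x\tilde Y}=-x^2\mathbb E[\tilde Y^2]/2+O(|x|^3)$. Apply this to the $h$ centred summands of $hY_b$, with $x=1/(hw)$. Since $h\ge\rho^{-2}$,

$$
\varphi_j=\exp(-\iota\chi\Delta_j/w-v_j+e_j),\qquad 0\le v_j\le\frac1{hw^2}\le A^{-2},\qquad |e_j|\le\frac C{h^2w^3}\le\frac{C\rho}{A^3}.
$$

As $\Delta_j\le C\rho$, it follows that $|\varphi_j-1|\le C/A$.

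The average of the $z_j$ over $\mathcal B$ is $N^{-1}\sum_be^{\iota D_b/w}$, which is within $C/A$ of 1 by (2). Since $|\zeta|\le1$, (3) gives $|\zeta-1|\le C/A+C/\sqrt B$. For large $A$ and $B$, all of $\zeta$, $\varphi_j$ and $z_j$ are therefore within $1/4$ of 1.

We may now take arguments in (3). Using $\rho2^{-i/2}=\eta$ and $\rho^2\le\eta$, and choosing first $A$ and then $B$ large,

$$
|s_j-w\arg\zeta+\chi\Delta_j|\le\Big(\frac{CA}{\sqrt B}+\frac C{A^2}\Big)\eta\le\frac\eta{16}.
$$

The input contains an optimal arm. Hence every input arm with $\Delta_j<\eta/8$ is kept, and every arm that is kept has $\chi\Delta_j\le3\eta/8$, so $\Delta_j\le\eta$. ∎

### B.2 Regret Bounds

**Proof of Theorem 3.** We may assume that all positive gaps are at least $1/T$, since otherwise the bound is trivial. Then $\log(K/\Delta_j)\le2\log T$. The complement of $\mathcal E$ contributes at most $\Delta_{\max}=\max_j\Delta_j$.

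Call a screen of level $i$ *sound* if its input is $\theta$-accurate for some $\theta\le\eta_{i-1}$. We split the remaining regret into three terms.

*Term I: Step 2.* On $\mathcal E$, arm $j$ is active in phase $m$ only if $\Delta_j\le\epsilon_{m-1}$. Summing $\Delta_jn_m$ over these phases gives at most $C\big(d\Delta_j\log(2/\Delta_j)+(\log T)/\Delta_j\big)$.

*Term II: sound screens.* A screen of level $i$ in phase $m$ has length

$$
(2N+1)h\le6B\Lambda_m(Kd2^i+k\eta_i^{-2}). \tag{4}
$$

Soundness is determined when the screen starts. The conditional expected regret of the screen is its length times the average gap $\bar\Delta$ in $\mathcal B$.

If the screen is sound, then $\bar\Delta\le\theta\le\min\{8\Delta_j,\eta_{i-1}\}$ for every $j\notin\mathcal B$. Thus $K\bar\Delta\le8\sum_j\min\{\Delta_j,\eta_{i-1}\}$.

Level $i$ is run only in phase $i$ and in phases $m\in[i,3i]$ that are powers of two. This happens at most three times. Term II is therefore at most

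$$
C\sum_j\sum_{i\ge1}(i+\log K)\Big(d2^i\min\{\Delta_j,\eta_{i-1}\}+\frac{\Delta_j}{\eta_i^{2}}\,\mathbb I\{\Delta_j\le\eta_{i-1}\}\Big).
$$

For each $j$ with $\Delta_j>0$, the bracket grows geometrically until $2^i$ is of order $\Delta_j^{-1/\beta}$, and decays geometrically afterwards. So the sum is at most

$$
C\sum_{j:\Delta_j>0}\log(K/\Delta_j)\big(d\Delta_j^\gamma+1/\Delta_j\big).
$$

*Term III: other screens.* On $\mathcal E$, the first screen after a reset is sound, because $\beta\le3\alpha$ gives $\epsilon_{m-1}\le\eta_{\lceil m/3\rceil-1}$. By Lemmas 1 and 2, the following screens remain sound until one of the events $\mathcal F_{m',i}$ fails.

In phase $m$, at most $m$ screens have been run since the last reset, all in phases $m'>m/2$. The probability that $\mathcal E$ holds and that phase $m$ starts an unsound screen by round $T$ is thus at most $m2^{-3\beta\Lambda_m}$. By (4), the bridge has length at most $C\Lambda_mKd\,2^{2\beta m}$. Summing the products over $m$ bounds Term III by $Cd\Delta_{\max}$.

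Adding the three terms proves the theorem. ∎

## C. Results for the Lower Bound

**Outline of proof.** We choose the better arm $j\in\{1,2\}$ uniformly and the delay distribution at random, and bound the average regret. It then suffices to treat deterministic algorithms. We extend the algorithm to impossible observation sequences by having it repeat its last action. We first replace the informative arrivals by Poisson variables, and then absorb the effect of $j$ into the randomness of the delay distribution.

Notation from Appendix B is not retained, and rounds are now numbered from 0.

### C.1 The Delay Distributions

Let $L=\log(1/\Delta)$, and put $S=\infty$ if switches are unrestricted. For small constants $c_0,c_1\le1/4$, set

$$
N=\Big\lfloor\max\Big\{\Big(\frac{c_0}{\Delta\sqrt L}\Big)^{1/\beta},\Big(\frac{c_0}{\Delta\sqrt{SL}}\Big)^{1/(\alpha+1)}\Big\}\Big\rfloor,
$$

$$
h=\lfloor c_1d\rfloor,\qquad n=Nh,\qquad V=N^{-\alpha},\qquad r=\lceil2\log_2n\rceil .
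$$

We will show that the average regret in the first $n$ rounds is at least $n\Delta/4$. This implies both claims of Theorem 4.

We have $N\le\Delta^{-1/2}$, so $n\le T$ and $r\le C\log d\le C\Delta^{-1/11}$. Also $V\le C(\Delta\sqrt L)^{2/5}$, and $2/5>4/11$. Hence, for small $\Delta_0$,

$$
h\ge r^2,\qquad r^4V\le1,\qquad \frac{\Delta N}V\sqrt{\min\{N,S\}\,L}\le c_0 . \tag{5}
$$

We identify a sequence $(x_t)_{t\ge0}$ with the power series $\sum_tx_tz^t$, so products are convolutions. Let $\nabla=1-z$, so that $1/\nabla$ forms partial sums. Define

$$
G_\ell=\frac1{1+\ell\nabla},\qquad\text{that is,}\qquad (G_\ell)_t=\frac1{1+\ell}\Big(\frac\ell{1+\ell}\Big)^t .
$$

This is the geometric distribution with mean $\ell$. Let $\kappa=(G_{4h/r})^r$.

Draw independent standard Gaussians $\xi_0,\dots,\xi_{n-1}$, and put

$$
Z=\sigma G_h\xi,\qquad\sigma^2=\frac h{120\log N},\qquad g_t=\frac V{2n}(1+Z_t)\,\mathbb I\{t<n\}.
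$$

Call $\xi$ *regular* if $|Z_t|\le1/2$ for all $t<n$. Then

$$
\mathbb P(\xi\text{ is not regular})\le2/N. \tag{6}
$$

To see this, note that $\operatorname{Var}Z_t\le\sigma^2/h$. Consider a window of $h$ rounds ending at $t_1$. The process $(h/(1+h))^{t_1-t}Z_t$ has independent centred Gaussian increments, and the prefactor is at least $1/e$ in the window. Doob's exponential inequality shows that $|Z_t|$ exceeds $1/2$ in the window with probability at most $2\exp(-h/(8e^2\sigma^2))\le2N^{-2}$. A union bound over the $N$ windows gives (6).

Now set

$$
u=(1-V)G_h^2+g,\qquad p=\kappa u .
$$

For regular $\xi$, we have $V/(4n)\le g_t\le3V/(4n)$ for $t<n$. So $p$ is nonnegative and has total mass at most $1-V/4$. We complete it to a delay distribution by placing the missing mass at lags of at least $n$.

Suppose first that all the missing mass is at $n$. The delay is then stochastically dominated by $\tau'+n\,\mathrm{Bernoulli}(V)$, where $\tau'$ has law $\kappa G_h^2$. A geometric variable with mean $\ell\ge1$ has $L^\alpha$ norm at most $C\ell$. By Minkowski's inequality, $\|\tau\|_\alpha\le Ch+nV^{1/\alpha}\le d$ for small $c_1$. Moving the missing mass to larger lags then gives $\mathbb E[\tau^\alpha]=d^\alpha$ exactly, without changing the first $n$ rounds.

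### C.2 Poisson Approximation

Fix a regular $\xi$ and let $j$ be the better arm. Put $a_s=\mathbb I\{J_s=j\}$ for $s<n$, and $a_s=0$ afterwards. For $s\le t<n$, round $s$ produces a unit reward that arrives in round $t$ with probability

$$
(\tfrac12+\Delta a_s)\,p_{t-s}=\tfrac12(1-V)(\kappa G_h^2)_{t-s}+\pi_{s,t},
\qquad
\pi_{s,t}:=\tfrac12(\kappa g)_{t-s}+\Delta a_sp_{t-s}.
$$

We call arrivals accounted for by the first term *ordinary*, and those accounted for by $\pi_{s,t}$ *stray*.

Formally, give each round $s$ an independent uniform variable $U_s$ on $[0,1]$. Lay out consecutive intervals with the above lengths, first for all ordinary arrival times and then for the stray arrival times in increasing order. The interval containing $U_s$ determines the outcome. The remaining part of $[0,1]$ means no arrival before round $n$, and has length at least $1/2-\Delta\ge1/4$.

Write $X_t=O_t+Y_t$ for the resulting split into ordinary and stray arrivals. The sequence $O$ does not depend on the actions, on $j$ or on $\xi$. Let $P_j^\xi$ be the law of $(O,Y)$ over the first $n$ rounds.

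Define $\lambda_t=\sum_{s\le t}\pi_{s,t}$. In terms of series,

$$
\lambda=\frac{\kappa g}{2\nabla}+\Delta\kappa ua \pmod{z^n}. \tag{7}
$$

Let $\tilde P_j^\xi$ be the law obtained by drawing $O$ first and then drawing each $Y_t$, given the past, from $\mathrm{Poi}(\lambda_t)$. In this and all later models, the algorithm observes $O_t+Y_t$.

**Lemma 7.** *For regular $\xi$, $\mathrm{KL}(P_j^\xi\,\|\,\tilde P_j^\xi)\le80V$.*

*Proof.* By (5), $\Delta/h\le V/(4n)$. Since $(G_h^2)_l\le1/h$, this gives $\Delta u_l\le2g_l$ for $l<n$. Therefore

$$
\tfrac12(\kappa g)_{t-s}\le\pi_{s,t}\le\tfrac52(\kappa g)_{t-s}\le2V/n .
$$

Thus $\underline\lambda_t\le\lambda_t\le5\underline\lambda_t$, where $\underline\lambda_t=\frac12\sum_{l\le t}(\kappa g)_l\in(0,1]$ does not depend on the actions.

Fix $t$. Condition on the origins and times of all ordinary arrivals, and of all stray arrivals before round $t$. This determines $a_0,\dots,a_t$, and restricts $(U_s)$ to a product of intervals. So $Y_t$ is conditionally a sum of independent Bernoulli variables, with parameters

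$$
q_s=\mathbb I\{U_s\in E_s\}\,\pi_{s,t}/|E_s|,\qquad s\le t .
$$

Here $E_s$ is what remains of $[0,1]$ after deleting the ordinary intervals and the stray intervals for times before $t$. In particular, $|E_s|\ge1/4$.

Let $\hat\lambda=\sum_sq_s$. We have $\mathrm{KL}(\mathrm{Ber}(q)\|\mathrm{Poi}(q))=q+(1-q)\log(1-q)\le q^2$. By data processing, the conditional law of $Y_t$ has divergence at most $\sum_sq_s^2$ from $\mathrm{Poi}(\hat\lambda)$. The log-ratio of two Poisson mass functions is affine, so its divergence from $\mathrm{Poi}(\lambda_t)$ is at most

$$
\sum_sq_s^2+\mathrm{KL}(\mathrm{Poi}(\hat\lambda)\|\mathrm{Poi}(\lambda_t))\le\sum_sq_s^2+\frac{(\hat\lambda-\lambda_t)^2}{\underline\lambda_t}. \tag{8}
$$

Now remove the conditioning. The action $a_s$ is a function of $U_0,\dots,U_{s-1}$. Given these variables, $q_s$ has mean $\pi_{s,t}$ and second moment at most $4\pi_{s,t}^2$. Hence the $q_s-\pi_{s,t}$ are martingale differences in $s$, and

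$$
\mathbb E(\hat\lambda-\lambda_t)^2\le\sum_s\mathbb E q_s^2\le\frac{8V}n\,\mathbb E\lambda_t\le\frac{40V}n\,\underline\lambda_t .
$$

The expectation of (8) is thus at most $80V/n$. By convexity, the same bound holds when we condition only on $(O,Y_0,\dots,Y_{t-1})$. The chain rule over the $n$ rounds completes the proof. ∎

### C.3 Hiding the Better Arm

We need a causal filter that smooths its input but has almost no effect after convolution with $\kappa$.

**Lemma 8.** *There is a rational function $\Phi$, analytic on the closed unit disc, such that $\Phi(0)=0$ and, on $|z|=1$,*

$$
|\Phi|\le4,\qquad|(1+h\nabla)\Phi|\le7r^2,\qquad|\kappa(1-\Phi^2)|\le5n^{-2}.
$$

*Proof.* On the unit circle $\operatorname{Re}\nabla\ge0$, so $|G_x|\le1$ and $|x\nabla G_x|\le1$ for all $x>0$. Let $\ell=h/r$, which is at least $r$ by (5). Put

$$
H=1-zG_\ell=(1+\ell)\nabla G_\ell,\qquad \Phi=1-H^r=zG_\ell\sum_{i<r}H^i .
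$$

For $i\le r$ we have $|H|^i\le(1+1/\ell)^r\le e$. This gives $|\Phi|\le1+e$ and $|h\nabla\Phi|\le ehr/\ell=er^2$.

Also $|G_{4\ell}H|\le(1+\ell)/(4\ell)\le1/2$. Hence $|\kappa(1-\Phi^2)|=|G_{4\ell}H|^r\,|1+\Phi|\le5\cdot2^{-r}\le5n^{-2}$. ∎

We will use Parseval's identity in the form $\|Fx\|_2\le\sup_{|z|=1}|F(z)|\,\|x\|_2$.

For any $\xi$, regular or not, let $Q_j^\xi$ be defined like $\tilde P_j^\xi$, but with Poisson means $\max\{\lambda'_t,0\}$, where

$$
\lambda'=\frac{\kappa g}{2\nabla}+\Delta\kappa\Phi^2ua .
$$

For regular $\xi$ and every action sequence, (7) and Lemma 8 give

$$
\sum_{t<n}|\lambda_t-\lambda'_t|\le\sqrt n\cdot5n^{-2}\|u\|_1\|a\|_2\le5/n .
$$

Two Poisson variables can be coupled to differ with probability at most the difference of their means. Coupling the two models until their first disagreement yields

$$
\mathrm{TV}(\tilde P_j^\xi,Q_j^\xi)\le5/n. \tag{9}
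$$

Let $Q_j$ be the average of $Q_j^\xi$ over the unconditioned Gaussian $\xi$. Define $Q_0$ in the same way, with the term $\Delta\kappa\Phi^2ua$ deleted from $\lambda'$. The law $Q_0$ does not depend on $j$.

**Lemma 9.** *$\mathrm{KL}(Q_j\,\|\,Q_0)\le C_*c_0^2$ for an absolute constant $C_*$.*

*Proof.* Define

$$
\Psi(x)=\frac{V\kappa}{4n\nabla}\Big(\frac1\nabla+\sigma G_hx\Big),\qquad
v=\frac{4n\Delta}{V\sigma}(1+h\nabla)\nabla\Phi^2ua .
$$

Modulo $z^n$, we have $\kappa g/(2\nabla)=\Psi(\xi)$ and $\lambda'=\Psi(\xi+v)$. Since $\Phi(0)=0$, the coefficient $v_t$ depends only on $\xi_0,\dots,\xi_{t-1}$ and on past actions.

Put $x=\xi+v$ under $Q_j$, and $x=\xi$ under $Q_0$. Reveal the variables in the order $O,x_0,Y_0,x_1,Y_1,\dots$. Under $Q_j$, the earlier $\xi_s$ can be recovered recursively from what has been revealed, so $v_t$ is known before $x_t$ is drawn.

Given the past, $x_t$ is therefore $\mathcal N(v_t,1)$ under $Q_j$ and $\mathcal N(0,1)$ under $Q_0$. The conditional law of $Y_t$ is $\mathrm{Poi}(\max\{\Psi(x)_t,0\})$ under both. The chain rule and data processing give

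$$
\mathrm{KL}(Q_j\|Q_0)\le\tfrac12\,\mathbb E_{Q_j}\|v\|_2^2 .
$$

To bound $v$, let $y=G_h\nabla a$. Since $(1+h\nabla)G_h=1$,

$$
v=\frac{4n\Delta}{V\sigma}\Big[(1-V)\Phi^2+\big((1+h\nabla)\Phi\big)^2g\Big]\,y .
$$

By Lemma 8, the bracket has modulus at most $16+49r^4\|g\|_1$ on the unit circle. Moreover, $\mathbb E\|g\|_1^2\le n\sum_t\mathbb E g_t^2\le V^2$, and $r^4V\le1$ by (5).

There are two bounds on $y$, each valid for every run of the algorithm:

- Since $|h\nabla G_h|\le1$, we have $\|y\|_2^2\le n/h^2=N/h$.
- The coefficients of $hy=a-G_ha$ lie in $[-1,1]$, and $\|y\|_1\le\|\nabla a\|_1\le S+2$. So $\|y\|_2^2\le(S+2)/h$.

It follows that $\mathbb E\|v\|_2^2$ is at most an absolute constant times

$$
\frac{n^2\Delta^2\min\{N,S\}}{V^2\sigma^2h}=\frac{120\,N^2\Delta^2\min\{N,S\}\log N}{V^2}\le120\,c_0^2 ,
$$

where we used (5) and $\log N\le L$. ∎

### C.4 Regret Bounds

**Proof of Theorem 4.** Let $P_j$ be the average of the true laws $P_j^\xi$, with $\xi$ conditioned to be regular. By (6), Lemma 7, (9), Lemma 9 and Pinsker's inequality,

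$$
\mathrm{TV}(P_j,Q_0)\le\frac2N+\sqrt{40V}+\frac5n+c_0\sqrt{C_*/2}\le\frac14 ,
$$

provided we choose first $c_0$ and then $\Delta_0$ small enough.

Fix $1\le n'\le n$, and let $F_j$ be the fraction of the first $n'$ rounds in which arm $j$ is played. Since $F_1+F_2=1$,

$$
\frac12\sum_{j=1}^2\mathbb E_{P_j}[F_j]\le\frac12\sum_{j=1}^2\mathbb E_{Q_0}[F_j]+\frac14=\frac34 .
$$

The average regret in these rounds is therefore at least $n'\Delta/4$. This holds for every deterministic algorithm, and so for every randomized one. Hence some $j$ and some regular $\xi$ attain it. Taking $n'=n=Nh$ and substituting the definitions of $N$ and $h$ proves both bounds. ∎

For the remark in Section 4.2, replace $\tau$ by $\min\{\tau,D\}$. This leaves the first $D$ rounds unchanged and does not increase the mean. The bound follows by taking $n'=\min\{n,D\}$.
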